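# How Many Pool Members Must a Master Algorithm Consult?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic on-line prediction of bits from a countably infinite pool of algorithms, when a master that has made $m$ mistakes may have consulted at most $l(m)$ members. We ask which mistake bounds of Weighted Majority form remain possible. For every fixed update factor $\beta$, every non-increasing weight sequence and every budget $l$, we give a condition that is sufficient, and is necessary up to an additive number of mistakes depending only on $\beta$. When some member makes no mistakes and the bounds are integers, this number is five. In that setting, the Barzdin–Freivalds bound $\log_2 i+(1+o(1))\log_2\log i$ for the $i$th member requires $l(m)=2^{2^{\omega(m)}}$. We also close a gap in a theorem of Littlestone and Warmuth on pools of recursive functions, and show that their algorithm for shifting targets is optimal to within an additive constant among deterministic masters whose bound holds on every block of trials.

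## 1 Introduction

We consider prediction in a sequence of trials. In each trial every member of a *pool* predicts a bit, a *master algorithm* predicts a bit, and a binary *label* is revealed. Let $m$ and $m_i$ count the mistakes of the master and of member $i$. Fix $0\le\beta<1$ and put $u=(1+\beta)/2$. If the initial weights $W(i)$ sum to at most 1, the Weighted Majority Algorithm *WM* of Littlestone and Warmuth [LW94] guarantees

$$m\le \frac{\ln(1/W(i))+m_i\ln(1/\beta)}{\ln(1/u)}\qquad\text{for all } i. \tag{1.1}$$

An infinite pool cannot be simulated in full. The algorithm $WMI_2$ of [LW94], which builds on work of Barzdin and Freivalds [BF72], uses only the first $l(m)$ members after $m$ mistakes. It retains (1.1) up to an additive constant by choosing $l$ so that

$$\sum_{m\ge0}u^{-m}\sum_{i>l(m)}W(i)<\infty. \tag{1.2}$$

Littlestone and Warmuth examine the resulting trade-off between mistakes and active pool size, but give no lower bound for it. We determine this trade-off over all deterministic masters, including those that choose adaptively whom to consult.

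Section 2 proves the splitting lemma behind our lower bounds. Section 3 applies it to shifting targets. For fixed $\beta>0$ and $n$ members, requiring (1.1) on every block of trials raises the optimal term $\ln n+O(1)$ to $\ln n+\ln\ln n+O(1)$.

Section 4 contains the main theorem. We replace (1.2) by a condition that allows the master's potential to grow. A weighted vote achieves (1.1) under this condition. Conversely, if any deterministic master achieves (1.1), then the condition holds after the weights are multiplied by a constant. The theorem covers arbitrary prescribed times at which members become available. For $\beta>0$ and non-increasing weights it also covers adaptive consultation.

Section 5 treats adaptive consultation for $\beta=0$ and evaluates the trade-off in two cases.

1. For weights proportional to $1/(i(i+1))$, Corollary 4.1 of [LW94] uses order $m^2u^{-m}$ members. We show that $O(mu^{-m})$ members suffice, although (1.2) then fails, and that $o(mu^{-m})$ members do not.
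2. For the Barzdin–Freivalds bound, no budget of the form $2^{2^{O(m)}}$ suffices.

Section 6 concerns computable masters and computable integer sequences $M_i$. Theorem 7.3 of [LW94] shows that bounds $M_i+O(1)$ are achievable on all computably indexed pools of total recursive functions if $\sum_i2^{-M_i}$ is a computable real, and only if it is finite. We show that computability of the sum is necessary.

Much is known when the whole pool is visible. Vovk [Vov98] determined the optimal coefficients of $m_i$ and $\ln n$. Finer bounds for a known number of errors appear in [CFHW96, FHMM23] and, in the language of liar games, in [CE10]. Section 2 belongs to this line of work and serves here as a tool. Voting with probabilities computed under random play goes back to Erdős and Selfridge [ES73], and our adversaries follow Spencer's method of balancing such probabilities [Spe94].

Growing pools have been studied by Poland and Hutter [PH05] and by Mourtada and Maillard [MM17]. The latter obtain near-optimal regret for exp-concave losses and allow weights that are not summable. I know of no earlier characterization up to an additive constant for general weights and budgets.

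**Notations and assumptions:** All masters are deterministic. Except in Section 6, they need not be computable, and the members' predictions and the labels are arbitrary bits. Implicit constants may depend on $\beta$. We put

$$\theta=\frac{1-\beta}{1+\beta},\qquad\text{so that}\qquad \frac1u=1+\theta,\quad \frac\beta u=1-\theta .$$

The *level* of member $i$ is $x_i=W(i)\beta^{m_i}u^{-m}$, where $0^0=1$. A mistake of the master multiplies the levels of the correct members by $1+\theta$ and the other levels by $1-\theta$.

A master *attains* $W$ if all levels are at most 1 after every finite sequence, including the empty one. This restates (1.1). For $\beta=0$ it means that $m\le\log_2(1/W(i))$ whenever $m_i=0$. Replacing $W$ by $\delta W$ adds $\ln(1/\delta)/\ln(1/u)$ to the bound.

A master *consults* a member by reading any of its present or past predictions. A *budget* is a non-decreasing function $l$ from the non-negative integers to themselves. A master *obeys* $l$ if, whenever it predicts after $m$ mistakes, it has consulted at most $l(m)$ distinct members in all.

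Our adversaries always choose the label opposite to the master's prediction. When an adversary works with a finite subpool, the remaining members predict 0.

## 2 Proving Lower Bounds for a Fixed Pool

If an adversary could always split the levels evenly, their sum would be conserved. We pay for uneven splits by adding a quadratic term to the sum.

**Lemma 2.1:** *Let $y>0$, $0<\alpha\le1$ and $f(v)=v+v^2/y$. Consider finitely many pairs with $0\le v_i\le y$ and $\alpha v_i\le d_i\le v_i$. Put $F=\sum f(v_i)$ and $Q=\sum d_i^2$. The indices can be split into two sides so that, whichever side is raised to $v_i+d_i$ while the other is lowered to $v_i-d_i$, the new sum of the values of $f$ is at least $F+Q/y-\Delta$, where*

$$0\le\Delta\le3y\qquad\text{and}\qquad \alpha F\Delta\le18Q.$$

**Proof.** With $g_i=d_i(1+2v_i/y)$ we have

$$f(v_i\pm d_i)=f(v_i)+d_i^2/y\pm g_i,\qquad \alpha f(v_i)\le g_i\le3d_i. \tag{2.1}$$

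Choose the split that minimizes the absolute difference $\Delta$ between the two sums of the $g_i$. We may assume $\Delta>0$. Every non-zero $g_i$ on the heavier side is at least $\Delta$, since otherwise moving it would reduce the difference. Hence $\Delta\le3y$. Summing over the heavier side gives $9Q\ge\sum g_i^2\ge\Delta\sum g_i\ge\Delta\alpha F/2$. □

**Theorem 2.1:** *If a master attains non-negative weights $W$, then $\sum_iW(i)\le18/\theta$. Moreover, the levels sum to at most $18/\theta$ after every sequence of trials.*

**Proof.** Suppose some $n$ members have total weight greater than $18/\theta$. In every trial, split their predictions according to Lemma 2.1, with $y=1$, $v_i=x_i$, $d_i=\theta x_i$ and $\alpha=\theta$. The initial value $F_0$ of $F$ exceeds $18/\theta$.

While $F\ge F_0$ we have $\sum x_i\ge F_0/2$, so $Q\ge\theta^2F_0^2/(4n)$. Each trial then increases $F$ by at least $Q(1-18/(\theta F_0))$, which is bounded away from zero. This contradicts $F\le2n$.

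For the second statement, observe that the continuation of the master after a given sequence is a master that attains the current levels. □

For $\beta=0$ a sharper bound is known. If a master for a finite pool makes at most $M_i$ mistakes whenever member $i$ makes none, where the $M_i$ are integers, then

$$\textstyle\sum_i2^{-M_i}<2 \tag{2.2}$$

by Theorem 7.2 of [LW94].

## 3 Shifting Target

Say that a master *tracks with weight* $w>0$ if $w\beta^{m_i}u^{-m}\le1$ for every member and every block of consecutive trials, with mistakes counted inside the block. The algorithm *WML* of [LW94] provides a guarantee of this kind. For mix loss, the corresponding optimality question was settled in [AKCV16].

**Theorem 3.1:** *Fix $0<\beta<1$ and let $n$ be large. Every master that tracks a pool of $n$ members with weight $w$ has $\ln(1/w)\ge\ln n+\ln\ln n-O(1)$. With suitable parameters, WML tracks with $\ln(1/w)\le\ln n+\ln\ln n+O(1)$.*

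**Proof.** For the lower bound, use an even number $n'\ge n-1$ of members. Let $x_i$ be the maximum of $w\beta^{m_i}u^{-m}$ over the blocks ending at the present time, including the empty block. A mistake multiplies $x_i$ by $1\pm\theta$ and then resets it to $w$ if it has fallen below $w$.

For $t=\lfloor\ln(1/w)/\ln(1/u)\rfloor$ trials, sort the members by $x_i$ and assign their predictions alternately, as in [CE10]. After $s$ trials the two sides have sums differing by at most $\max_i x_i\le wu^{-s}$. The multiplications therefore decrease $\sum x_i$ by at most $\theta w\sum_{s<t}u^{-s}\le1$ in total.

The sides have equal size, so the multiplications decrease $\sum\ln x_i$ by at least $n'\theta^2/2$ per trial. This sum cannot end below its initial value, so the resets add at least $tn'\theta^2/2$ to it. A reset from $z$ has $z\ge(1-\theta)w$, and adds $w-z\ge(1-\theta)w\ln(w/z)$ to $\sum x_i$. Thus after $t$ trials

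$$\sum x_i\ge n'w\left(1+\tfrac12(1-\theta)\theta^2t\right)-1 .$$

The continuation of the master attains $(x_i)$, so Theorem 2.1 gives $nw(1+t)=O(1)$. In particular $w=O(1/n)$. Hence $1+t=\Omega(\ln n)$, and $w=O(1/(n\ln n))$.

For the upper bound we use Lemma 3.1 of [LW94]. With equal initial weights and parameters $0<\beta'<1$ and $0<\gamma<1/2$, *WML* satisfies on every block

$$m\ln\frac1{u'}\le\ln\frac n{\beta'\gamma}+m_i\ln\frac1{\beta'},\qquad u'=\frac{1+\beta'}2+(1-\beta')\gamma .$$

Take $\epsilon=1/\ln n$ and $\beta'=\beta^{1-\epsilon}$, and choose $\gamma$ so that $u'=u^{1-\epsilon}$. The function $u^{1-\epsilon}-(1+\beta^{1-\epsilon})/2$ vanishes at $\epsilon=0$. Its derivative there is $\frac12\beta\ln\beta-u\ln u$, which is positive by strict convexity of $z\ln z$. So $\gamma=\Theta(\epsilon)$. Dividing the bound by $1-\epsilon$ shows that *WML* tracks with

$$\ln\frac1w=\frac{\ln(n/(\beta'\gamma))}{1-\epsilon}=\ln n+\ln\ln n+O(1).\qquad\square$$

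## 4 Selection From a Growing Pool

From now on the pool is indexed by the positive integers and all $W(i)$ are positive. A *schedule* is a sequence of finite sets $A_0\subseteq A_1\subseteq\cdots$. A master *follows* it if, after $m$ mistakes, it consults only members of $A_m$. These members are then called *active*.

Put $\lambda=2/(\sqrt{1+\theta}+\sqrt{1-\theta})$, so that $1+\theta^2/8\le\lambda<3/2$. An *envelope* is a sequence with

$$0<Y_m\le Y_{m+1}\le\lambda Y_m\qquad(m\ge0).$$

It will bound the master's potential after $m$ mistakes.

Given an envelope, start a random walk at $X_m=x$ and multiply it at each step by $1+\theta$ or $1-\theta$, independently and with equal probabilities. Let $T$ be the first $t\ge m$ with $X_t>1$, and define

$$v(m,x)=\mathbf E\,[\,Y_T;\ T<\infty\,].$$

**Lemma 4.1:** *For every envelope the following hold.*

1. *$v(m,x)\le Y_m\min(1,\sqrt x)$, and $v(m,x)=Y_m$ if $x>1$.*
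2. *If $x\le1+\theta$ and $0\le\delta\le1$, then $v(m,\delta x)\le\min\big(1,\sqrt{\delta(1+\theta)}\big)\,v(m,x)$.*
3. *If $x\le1$, then $v(m+1,(1\pm\theta)x)=v(m,x)\pm d(m,x)$, where $\frac\theta4v(m,x)\le d(m,x)\le v(m,x)$.*

**Proof.** If $x>1$ then $T=m$. The rest of Part 1 follows by stopping the non-negative supermartingale $Y_t\sqrt{X_t}$.

For Part 2, run the walks from $x$ and $\delta x$ with the same factors. The second cannot exceed 1 before the first does. Thus $v(m,\delta x)=\mathbf E[v(T,\delta X_T);T<\infty]$, where $T$ and $X$ refer to the first walk. Now use $X_T\le1+\theta$ and Part 1.

For Part 3, write $v^\pm=v(m+1,(1\pm\theta)x)$. Conditioning on the first step gives $v(m,x)=(v^++v^-)/2$. Part 2 with $\delta=\beta$ gives $0\le v^-\le\sqrt{1-\theta}\,v^+$. Finally, $(1-\sqrt{1-\theta})/(1+\sqrt{1-\theta})\ge\theta/4$. □

**Envelope Voting Algorithm (EV):** *The algorithm is given weights, a schedule and an envelope. It follows the schedule and records a level $x_i$ for each active member. A member that becomes active after $m$ mistakes starts at $W(i)u^{-m}$. After $m$ mistakes the algorithm predicts with the weighted majority of the active members, giving member $i$ the weight $d(m,x_i)$. When it errs, it multiplies $x_i$ by $1+\theta$ if member $i$ was correct and by $1-\theta$ otherwise.*

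The quantity that replaces the partial sums of (1.2) is

$$B_m=\sum_iv(0,W(i))+\sum_{s<m}\ \sum_{i\notin A_s}v\big(s,W(i)u^{-s}\big).$$

It is a linear combination of the $Y_t$ with non-negative coefficients. Our condition is that the following linear inequalities can be satisfied:

$$\text{some envelope has } B_m<Y_m\text{ for all } m. \tag{4.1}$$

**Theorem 4.1:** *Let $0\le\beta<1$ and $C=10^4/\theta^3$.*

1. *If (4.1) holds, then EV with that envelope attains $W$.*
2. *If some master follows the schedule and attains $W$, then (4.1) holds for the weights $W/(3C^2)$.*

**Proof of 1.** Give each inactive member the recorded level $W(i)u^{-m}$. Recorded levels are at least the true levels. We show by induction that $\sum_iv(m,x_i)\le B_m$ after $m$ mistakes. Since $B_m<Y_m$, Lemma 4.1 then forces every $x_i\le1$.

Equality holds for $m=0$. At a mistake, each correct active member gains $d(m,x_i)$ and each incorrect one loses $d(m,x_i)$. Their net gain is at most zero by the voting rule. The inactive members gain at most $\sum_{i\notin A_m}v(m,W(i)u^{-m})=B_{m+1}-B_m$.

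**Proof of 2.** We first give an outline. For a finite subpool we find an envelope with $B_m\le rY_m$, such that near equality holds wherever the envelope grows slowly. If $r$ is large, the adversary can keep a quadratic potential comparable to $B_m$ at those times. Where the envelope grows slowly, the potential is large enough for Lemma 2.1 to split it without loss. Where it grows quickly, the loss is charged to that growth.

The adversary always lets the inactive members agree with the label. This is possible because the master's prediction does not depend on them. Put $v_i=v(m,x_i)$, using true levels. After $m$ such trials we have

$$W(i)u^{-m}\le1\quad(i\notin A_m),\qquad\quad \sum_{i\le n\text{ inactive}}v_i\ \ge\sum_{i\le n,\ i\notin A_m}v\big(m,W(i)u^{-m}\big)\quad(n\ge1). \tag{4.2}$$

These are the only facts about the active sets that we use.

*Choosing the envelope.* Fix $n$, and until the last step restrict all sums, including those in $B_m$, to $i\le n$. By (4.2) there is an $H$ with $\{1,\dots,n\}\subseteq A_H$. For every envelope, $B_m$ is positive, non-decreasing, and constant from $H$ on. Define

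$$Z_m=(1-1/\lambda)\sum_{k\ge0}\lambda^{-k}B_{m+k}.$$

Then $Z_m\ge B_m$ and $\lambda Z_m=(\lambda-1)B_m+Z_{m+1}$. It follows that $Z$ is an envelope, constant from $H$ on.

The envelopes that have $Y_0=1$ and are constant from $H$ on form a compact convex subset of $\mathbf R^{H+1}$. The map $Y\mapsto Z/Z_0$ takes this set continuously into itself. By Brouwer's theorem there is such an envelope with $Z=rY$ for some $r>0$. Writing $D_m=Y_{m+1}-Y_m$, we obtain

$$B_m=r\left(Y_m-\frac{D_m}{\lambda-1}\right)\le rY_m. \tag{4.3}$$

*The adversary.* We claim that $r\le C$. Suppose not, and put $\alpha=\theta/4$. The adversary will maintain $F_m\ge L_m$ after $m$ trials, where

$$F_m=\sum_i\left(v_i+\frac{v_i^2}{Y_m}\right),\qquad L_m=\frac\alpha2\left(B_m-\frac r2Y_m\right).$$

Initially $F_0\ge B_0\ge L_0$. Assume $F_m\ge L_m$, and write $y=Y_{m+1}$ and $G=\sum_i(v_i+v_i^2/y)$. Since $v_i\le Y_m$, the quadratic terms make up at most half of $F_m$. Hence $G\ge(1-D_m/(2y))F_m$. By (4.3) we have $L_m\le\alpha ry/4$, and so

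$$G\ge L_m-\alpha rD_m/8\qquad\text{and}\qquad G\ge F_m/2. \tag{4.4}$$

Write $G=G_1+G_2$, where $G_1$ comes from the active members and $G_2$ from the inactive ones. All levels are at most 1, so we may split the active members by Lemma 2.1 with $d_i=d(m,x_i)$. Their contribution falls by at most $3y$, and does not fall at all if $G_1\ge18y/\alpha$.

By (2.1), the contribution of the inactive members rises by at least $\alpha G_2$. Half of this gain is at least $\frac\alpha2(B_{m+1}-B_m)$, by (4.2). The other half is at least $3y$ if $G_2\ge6y/\alpha$. Therefore

$$F_{m+1}\ge G+\frac\alpha2(B_{m+1}-B_m)-J, \tag{4.5}$$

where $J=0$ if $G\ge24y/\alpha$, and $J=3y$ otherwise.

We check that $J\le\alpha rD_m/8$, using $r>10^4/\theta^3$ and $y<\frac32Y_m$.

- If $D_m\ge(\lambda-1)Y_m/4$, then $\alpha rD_m/8\ge r\theta^3Y_m/1024>3y$.
- Otherwise (4.3) gives $B_m\ge\frac34rY_m$, so $L_m\ge\alpha rY_m/8$. By (4.4), $G\ge r\theta Y_m/64>144Y_m/\theta\ge24y/\alpha$. Thus $J=0$.

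Combining (4.4) and (4.5) now completes the induction:

$$F_{m+1}\ge L_m+\frac\alpha2(B_{m+1}-B_m)-\frac{\alpha r}4D_m=L_{m+1}.$$

Since $D_H=0$, we have $F_H\ge L_H=r\theta Y_H/16>36Y_H/\theta$. On the other hand, the envelope is constant from $H$ on and $X_t$ is a non-negative martingale, so $v(H,x)\le Y_Hx$. Theorem 2.1 gives $F_H\le2Y_H\sum x_i\le36Y_H/\theta$. This contradiction proves $r\le C$.

*Passing to the whole pool.* For each $n$ we have an envelope with $Y_0=1$ whose truncated sums satisfy $B_m\le CY_m$. Since $1\le Y_m\le\lambda^m$, a subsequence of these envelopes converges pointwise to an envelope. By Fatou's lemma, the limit satisfies $B_m\le CY_m$ for the full sums.

Every level occurring in $B_m$ is at most 1, by (4.2) and because $W(i)\le1$. By Part 2 of Lemma 4.1, replacing $W$ by $\delta W$ multiplies $B_m$ by at most $\sqrt{2\delta}$. Taking $\delta=1/(3C^2)$ gives (4.1). □

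We next allow the master to choose whom to consult.

**Corollary 4.1:** *Let $0<\beta<1$ and let $W$ be non-increasing. If some master obeys $l$ and attains $W$, then (4.1) holds for the weights $\beta W/(3C^2)$ and the schedule $A_m=\{1,\dots,l(m)\}$. Hence EV attains these weights while obeying $l$.*

**Proof.** Simulate the given master on a modified sequence. In it, each member agrees with the label before the trial in which it is first consulted, predicts 0 in that trial, and makes its true predictions afterwards. This adds at most one mistake to each member, so the simulating master attains $\beta W$.

In any trial the simulating master needs only the members that the given master consulted in earlier trials. Call these active. The active set is known before the trial, never shrinks, and has size at most $l(m)$.

Both statements in (4.2) hold for $\beta W$. The first holds because one of the first $l(m)+1$ members is inactive and $W$ is non-increasing. The second holds because at most $l(m)$ of the first $n$ members are active, and $v(m,\cdot)$ is non-decreasing on $[0,1]$ by Lemma 4.1. The proof of Part 2 of the theorem therefore applies. □

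## 5 The Size of the Active Pool

Given a budget $l$, put $a_i=\min\{m:l(m)\ge i\}$. We begin with an explicit necessary condition.

**Theorem 5.1:** *Let $0\le\beta<1$ and let $W$ be non-increasing. If a master obeys $l$ and attains $W$, then $W(i)\le u^{a_i}$ for all $i$, and for every $m$*

$$\sum_i\min(W(i),u^m)\,u^{-\min(a_i,m)}\le1+18/\theta. \tag{5.1}$$

**Proof.** The adversary lets every member not yet consulted agree with the label. After $s\le a_i$ trials, one of the first $i$ members is still unconsulted. Its level is at least $W(i)u^{-s}$. This shows that $a_i$ is finite and proves the first claim.

Fix $m$ and $n$. The master also attains $W'=\min(W,u^m)$, and we compute levels from $W'$. In each of $m$ trials, the adversary assigns predictions to the consulted members among the first $n$, one at a time. It starts with those consulted earlier and continues as new ones are consulted. Each member goes to the side whose total level is currently smaller.

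After $s$ trials every level is at most $u^{m-s}$, so the sides in the next trial differ by at most this amount. That trial changes the total level of the first $n$ members by at least

$$-\theta u^{m-s}+\theta u^{-s}\sum_{l(s)<i\le n}W'(i).$$

We have $\theta\sum_{s<m}u^{m-s}\le1$ and

$$1+\theta\sum_{s<m:\ l(s)<i}u^{-s}=u^{-\min(a_i,m)}. \tag{5.2}$$

The final total is therefore at least $\sum_{i\le n}W'(i)u^{-\min(a_i,m)}-1$. Apply Theorem 2.1 and let $n\to\infty$. □

If $i>l(s)$, then $a_i\ge s+1$ and so $W(i)\le u^{s+1}$. Taking $m=s+1$ in (5.1) gives

$$\sum_{i>l(s)}W(i)\le(1+18/\theta)\,u^{s+1}. \tag{5.3}$$

The mistake bound in Corollary 4.1 of [LW94] is (1.1) for the weights in the next result.

**Corollary 5.1:** *Fix $0\le\beta<1$ and let $W(i)=1/(2i(i+1))$.*

1. *EV attains $W$ with a budget $l(m)=O((m+1)u^{-m})$.*
2. *Suppose a master obeys $l$ and attains $\delta W$ for some $\delta>0$. Then there is a $c>0$ such that, for all large $m$, at least half of the integers $s\in[2m/3,m)$ satisfy $l(s)\ge c\,s\,u^{-s}$.*

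**Proof of 1.** Take $Y_m=m+N$, which is an envelope when $N\ge8/\theta^2$. With the convention $0\ln0=0$, put

$$\kappa=\tfrac12\big[(1+\theta)\ln(1+\theta)+(1-\theta)\ln(1-\theta)\big]>0,\qquad h(m,x)=x\left(m+N+\frac{\ln(2/x)}\kappa\right).$$

For a walk started at $x\le1$, the process $h(t,X_t)$ stopped at $T$ is a martingale. It is non-negative because the stopped walk is at most 2, and $h(T,X_T)\ge Y_T$. Hence $v(m,x)\le h(m,x)$ for $x\le1$.

Since $\sum W(i)=1/2$, it follows that $B_0\le N/2+O(1)$. Fix $N$ so large that $B_0<N$. For $l(s)=\lceil R(s+1)u^{-s}\rceil$ with $R\ge1$, we get

$$B_{s+1}-B_s\le u^{-s}\sum_{i>l(s)}\frac{s+N+\kappa^{-1}\ln(4i(i+1))}{2i(i+1)}=O\!\left(\frac{1+\ln R}R\right),$$

uniformly in $s$. For large $R$ this is at most 1, so $B_m<N+m=Y_m$. Now apply Theorem 4.1.

**Proof of 2.** Here constants may also depend on $\delta$. By (5.3), $l(s)+1=\Omega(u^{-s})$. Thus $\delta W(i)=O(u^{2s})$ for $i>l(s)$, and this is at most $u^m$ when $s\ge2m/3$ and $m$ is large. Now (5.1) and (5.2) give

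$$\sum_{2m/3\le s<m}\frac{u^{-s}}{l(s)+1}=O(1).$$

At least half of the terms are therefore $O(1/m)$. □

**Corollary 5.2:** *Suppose a master obeys $l$ and makes at most $M_i<\infty$ mistakes whenever member $i$ makes none, where $M_i\le\log_2i+(1+o(1))\log_2\ln i$. Then $l(m)=2^{2^{\omega(m)}}$.*

**Proof.** Take $\beta=0$ and any $\epsilon>0$. For some $\delta>0$ the master attains $W(i)=\delta/((i+1)\ln^{1+\epsilon}(i+1))$. The left side of (5.3) is at least $\delta/(\epsilon\ln^\epsilon(l(s)+2))$. Hence $\log_2\ln(l(s)+2)\ge s/\epsilon-O(1)$, with a constant independent of $s$. Since $\epsilon$ was arbitrary, the result follows. □

For $\beta=0$ the conditions of Theorem 5.1 are also sufficient, and the original algorithm *WM* can be used. The weights below are suggested by the local lemma of Erdős and Lovász, whose use in games is developed in [Peg11].

**Theorem 5.2:** *Let $M_1\le M_2\le\cdots$ be non-negative integers, let $l$ be a budget, and put*

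$$K=\sup_m\sum_i2^{\min(a_i,m)-\max(M_i,m)}.$$

1. *If some master obeys $l$ and makes at most $M_i$ mistakes whenever member $i$ makes none, then $a_i\le M_i$ for all $i$, and $K\le3$.*
2. *Suppose $a_i\le M_i$ for all $i$, and let $c\ge0$ be an integer with $eK(c+1)\le2^{c+1}$. Then WM with $\beta=0$ and suitable initial weights, run on the first $l(m)$ members, makes at most $M_i+c$ mistakes whenever member $i$ makes none.*

*In particular, under the hypothesis of Part 1, WM achieves $M_i+5$ with the same budget.*

**Proof of 1.** Apply Theorem 5.1 with $W(i)=2^{-M_i}$. All non-zero levels in its proof are powers of two, so (2.2) replaces $18/\theta$ by 2.

**Proof of 2.** Define

$$b_j=M_j+c+1,\qquad q_j=2^{a_j-b_j},\qquad P_j=\prod_{k<j}(1+eq_k).$$

Member $j$ enters after $a_j$ mistakes with weight $w_j=2^{-b_j}P_j$.

Fix $i$ and let $n=l(M_i+c)$, so that $n\ge i$. For $i\le k\le n$, the interval $[a_k,M_k]$ contains an integer $m\in[M_i,M_i+c]$. For that $m$, the $k$th term of the sum defining $K$ equals $2^{c+1}q_k$. Hence $\sum_{k=i}^nq_k\le(c+1)K2^{-c-1}\le1/e$, and $P_{n+1}\le eP_i$. Telescoping gives

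$$\sum_{j\le n}2^{a_j}w_j=\sum_{j\le n}q_jP_j=\frac{P_{n+1}-1}e<P_i=2^{b_i}w_i. \tag{5.4}$$

Consider $2^m$ times the total active weight. A mistake does not increase it, and the entry of member $j$ adds $2^{a_j}w_j$. Just after mistake number $b_i$, and before further entries, it would be at most the left side of (5.4). If member $i$ had made no mistakes, it would also be at least the right side. So that mistake cannot occur.

The last statement follows from $18e<64$. □

## 6 Pools of Recursive Functions

We now consider computably indexed pools $\varphi_1,\varphi_2,\dots$ of total recursive $\{0,1\}$-valued functions. A prediction algorithm is a program that receives the past instances and labels and the current instance. It may be tailored to the pool in any way. For a computable sequence of non-negative integers $M_i$, put $S=\sum_i2^{-M_i}$ and consider four statements.

(a) $S$ is a finite, computable real.

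(b) There is a $c$ such that every such pool has a prediction algorithm making at most $M_i+c$ mistakes on sequences consistent with $\varphi_i$, for all $i$.

(c) The same holds when $c$ may depend on the pool and finitely many $i$ may be exempted.

(d) $S$ is finite.

Theorem 7.3 of [LW94] states that (a) ⟹ (b) ⟹ (c) ⟹ (d).

**Theorem 6.1:** *Statements (a), (b) and (c) are equivalent, and (d) is strictly weaker.*

**Proof.** We show that (c) implies (a), using a pool in which members of large index behave like unconsulted members. The domain consists of all bit strings and all pairs $(p,t)$, where $p$ is a program and $t\ge1$. On a string, $\varphi_i$ returns the $i$th bit, or 0 if there is none.

Define $\rho_{p,t}$ recursively as the opposite of the prediction of $p$ on $(p,t)$, after it has seen the instances $(p,s)$ with labels $\rho_{p,s}$ for $s<t$. Let $\tau(p,t)\le\infty$ be the number of steps a fixed universal machine takes to compute $\rho_{p,1},\dots,\rho_{p,t}$ in this way. Set $\varphi_i(p,t)=\rho_{p,t}$ if $\tau(p,t)\le i$, and $\varphi_i(p,t)=0$ otherwise. These functions are total and computably indexed.

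Let $p$ satisfy (c) on this pool, with an integer constant $c$, for all $i\ge j$. If $\tau(p,m)$ is finite, the first $m$ of the trials just described are consistent with every $\varphi_i$ with $i\ge\tau(p,m)$. So $p$ must return its next prediction. By induction $\tau(p,m)$ is finite for all $m$, and it is then a computable function of $m$.

The program errs in all of these $m$ trials. Afterwards, string instances allow the adversary to assign arbitrary predictions to any finite set of members. Applying (2.2) to the finite sets of consistent members with $i\ge j$ gives

$$\sum_{i\ge\max(j,\tau(p,m))}2^{-M_i}\le2^{c+1-m}.$$

This is a computable rate of convergence for $S$, which proves (a).

For the last claim we use Specker's construction [Spe49]. Let $M_1,M_2,\dots$ enumerate an undecidable recursively enumerable set without repetition. Then $S\le2$. If $S$ were computable, we could decide whether $k$ is in the set by enumerating until the remaining sum is certified to be less than $2^{-k}$. So (d) holds and (a) fails. □

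## 7 Conclusion

Table 7.1 summarizes the results. All of them concern deterministic masters and a fixed $\beta$.

| Setting | Littlestone and Warmuth | This paper |
|---|---|---|
| Non-increasing weights, any budget | Sufficient condition (1.2) | Characterization up to an additive constant |
| $W(i)=1/(2i(i+1))$ | Budget $O(m^2u^{-m})$ | $O(mu^{-m})$ suffices; $o(mu^{-m})$ does not |
| Barzdin–Freivalds bound | Achievable | Requires budget $2^{2^{\omega(m)}}$ |
| Recursive pools | Computable sum suffices | Computable sum is necessary |
| Bound on every block, $\beta>0$ | Algorithm *WML* | Optimal up to an additive constant |

*Table 7.1: Summary of results*

Three questions remain. We have not optimized the dependence of the additive constants on $\beta$. We have not treated masters that choose at random whom to consult. Finally, Theorem 3.1 does not decide whether the term $\ln\ln n$ is needed when only the total number of mistakes over all segments is bounded.
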